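# ON THE PRICE OF AVERAGING INCOHERENCE IN GREEDY RECOVERY OF BLOCK SPARSE SIGNALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how small the average incoherence of several sensing matrices must be for a greedy algorithm to find a common $K$-block support in $K$ iterations. We study signals in which each block contributes the same energy to every measurement. An average below $1/(2K-1)$ has been claimed to suffice. We disprove this and determine the worst-case noiseless threshold as $K\to\infty$. It is $3\sqrt3\,K^{-2}$ for subspace matching pursuit, and $4K^{-3/2}$ for simultaneous orthogonal matching pursuit with summed correlation magnitudes. Both values come from one formula for a family of additive selection rules, none of which reaches order $1/K$ with any power mean of finite order. We then give a clipped selection rule that attains the optimal value $1/(2K-1)$ for these signals and tolerates bounded noise. Its guarantee can hold even when every matrix has incoherence one.

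***Index Terms***— Block sparse signal, generalized multiple measurement vectors, mutual subspace incoherence, sharp threshold, M-estimator of scale

## 1. INTRODUCTION AND SYSTEM MODEL

Greedy algorithms recover a $K$-sparse vector when the coherence of the sensing matrix is below $1/(2K-1)$ [1], and the same holds for block sparse vectors [2]. In the generalized multiple measurement vector (GMMV) problem, signals with a common support are observed through different matrices. One hopes that the good matrices then compensate for the bad ones. In this paper, we determine how far they do.

The observations¹ are

$$\boldsymbol y^{(j)}=\boldsymbol A^{(j)}\boldsymbol x^{(j)}+\boldsymbol v^{(j)},\qquad \|\boldsymbol v^{(j)}\|\le\epsilon,\qquad j=1,\dots,L, \tag{1}$$

where $\boldsymbol A^{(j)}$ has $P$ blocks $\boldsymbol A_i^{(j)}\in\mathbb R^{M\times D}$. The non-zero blocks of every $\boldsymbol x^{(j)}$ are indexed by the same set $\mathcal S$, with $|\mathcal S|=K<P$. Put $\boldsymbol u_i^{(j)}=\boldsymbol A_i^{(j)}\boldsymbol x_i^{(j)}$. We call the signals *balanced* if $\|\boldsymbol u_i^{(j)}\|=w_i>0$ for all $j$ and all $i\in\mathcal S$, and we write $w_{\min}=\min_i w_i$. Identical signals observed through orthonormal blocks are balanced. Without some such assumption, one measurement could carry nearly all the energy, and an unweighted average would say little.

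Let $\mu_{il}^{(j)}$ be the largest inner product between unit vectors of $\mathrm{col}(\boldsymbol A_i^{(j)})$ and $\mathrm{col}(\boldsymbol A_l^{(j)})$. The mutual subspace incoherence [2] and its power means are

$$\mu^{(j)}=\max_{i\ne l}\mu_{il}^{(j)},\qquad \breve\mu_q=\Big(\frac1L\sum_{j=1}^L(\mu^{(j)})^q\Big)^{1/q},\qquad \breve\mu=\breve\mu_1 .$$

Joshi and Kannu [3] proposed a subspace matching pursuit algorithm, SMP-GMMV. For balanced signals, their Theorem 2 asserts that it finds $\mathcal S$ if

$$K<\frac12\Big(1+\frac1{\breve\mu}\Big)-\frac{\epsilon}{\breve\mu\,w_{\min}}. \tag{2}$$

Their Corollary 2 is the noiseless case with identical signals. Both statements turn out to be false.

For $D=1$, a guarantee in terms of $\max_j\mu^{(j)}$ is proved in [4]. Averaged conditions for greedy recovery are given in [5] for random signals and in [6] for deterministic ones. They average terms containing $1/(1-\delta^{(j)})$, where $\delta^{(j)}$ is an isometry constant, so every matrix must have $\delta^{(j)}<1$. For $L=D=1$, the sharp condition after a number of correct iterations is found in [7]. We know of no earlier sharp threshold for the power means $\breve\mu_q$.

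Section 2 finds the thresholds of additive selection rules. Section 3 gives a rule for which (2) is true, with $\breve\mu$ replaced by a parameter that can be much smaller. Section 4 contains numerical examples.

¹*Notation:* $\|\cdot\|$ is the Euclidean norm, and $\Pi_i^{(j)}$ is the orthogonal projection onto the column space $\mathrm{col}(\boldsymbol A_i^{(j)})$. We omit $j$ when discussing one measurement. Asymptotic notation refers to $K\to\infty$.

## 2. RECOVERY WITH ADDITIVE RULES

### 2.1. Recovery Algorithm

The algorithm is specified by a score function $\psi$.

**Step 1.** Set $\Gamma=\emptyset$ and $\boldsymbol r^{(j)}=\boldsymbol y^{(j)}$ for all $j$.

**Step 2.** With $c_i^{(j)}=\|\Pi_i^{(j)}\boldsymbol r^{(j)}\|$ and $\rho^{(j)}=\|\boldsymbol r^{(j)}\|$, add to $\Gamma$ an index $i$ maximizing $\sum_j\psi(c_i^{(j)},\rho^{(j)})$.

**Step 3.** Let $\boldsymbol r^{(j)}$ be the component of $\boldsymbol y^{(j)}$ orthogonal to the blocks $\boldsymbol A_i^{(j)}$, $i\in\Gamma$.

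**Step 4.** Repeat from Step 2 until $K$ iterations are complete.

Recovery is successful if $\Gamma=\mathcal S$ at the end, however ties are broken. For $0<p\le\alpha$, a score has *type $(p,\alpha)$* if

$$\psi(c,\rho)=\rho^p\,h(c/\rho),\qquad \psi(0,0)=0,$$

where $h$ is continuous and non-decreasing on $[0,1]$, $h(x)\ge x^\alpha$, and $h(x)/x^\alpha\to1$ as $x\to0$. This family contains the usual rules.

- SMP-GMMV [3] minimizes $\sum_j\|\boldsymbol r^{(j)}-\Pi_i^{(j)}\boldsymbol r^{(j)}\|$. It has $h(x)=2(1-\sqrt{1-x^2})$ and type $(1,2)$.
- Simultaneous orthogonal matching pursuit with exponent $p$ ($p$-SOMP) [8] has $\psi=c^p$ and type $(p,p)$. With different matrices, $p=1$ is the rule of [4, 9] and $p=2$ is that of [5].

### 2.2. Recovery Guarantees

Suppose that a proper subset $\Gamma$ of $\mathcal S$ has been selected, and put $g=|\Gamma|$ and $n=K-g$. For one measurement, define

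$$m_i=\max_{l\in\mathcal S\setminus\{i\}}\mu_{il},\qquad \sigma=\sum_{l\in\Gamma}m_l,\qquad N(\mu)=\sqrt{n(1+(n-1)\mu)},$$

where an empty maximum is zero. The first two bounds below are block-by-block analogues of estimates in [7]. The third remains useful when the selected blocks are badly conditioned.

**Lemma 1.** *Consider a noiseless measurement with $\|\boldsymbol u_l\|\le1$ for all $l\in\mathcal S\setminus\Gamma$. Let $i\in\mathcal S\setminus\Gamma$ and $k\notin\mathcal S$, and write $c_k=\rho\sin\theta$ with $0\le\theta\le\pi/2$. Then*

$$(1-\sigma)c_k\le nm_k, \tag{3}$$

$$c_i\ge\|\boldsymbol u_i\|-\sigma-(n-1)m_i, \tag{4}$$

$$\rho\le N(\mu),\qquad \rho\le n\mu+N(\mu)\cos\theta. \tag{5}$$

*Proof.* Let $\boldsymbol s=\sum_{l\in\mathcal S\setminus\Gamma}\boldsymbol u_l$, and write $\boldsymbol r=\boldsymbol s+\sum_{l\in\Gamma}\boldsymbol z_l$ with $\boldsymbol z_l\in\mathrm{col}(\boldsymbol A_l)$. Put $d_l=\|\boldsymbol z_l\|$ and $H=\sum_ld_l$. For $l\in\Gamma$, the equation $\Pi_l\boldsymbol r=\boldsymbol 0$ gives $d_l\le m_l(n+H-d_l)$. Summing over $l$,

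$$(1-\sigma)H+\sum_{l\in\Gamma}m_ld_l\le\sigma n. \tag{6}$$

Thus $(1-\sigma)(n+H)\le n$. Since $c_k\le m_k(n+H)$, we obtain (3) for $\sigma\le1$. It is trivial for $\sigma>1$.

Next, $c_i\ge\|\boldsymbol u_i\|-(n-1)m_i-E$, where $E=\sum_{l\in\Gamma}\mu_{il}d_l$. We may assume $\sigma+(n-1)m_i<1$, since otherwise (4) is trivial. We have both $E\le m_iH$ and $E\le\sum_lm_ld_l$. Multiplying (6) by $m_i$ therefore gives

$$(1-\sigma+m_i)E\le\sigma nm_i\le\sigma(1-\sigma+m_i).$$

Hence $E\le\sigma$, which proves (4).

Finally, $\boldsymbol r$ is an orthogonal projection of $\boldsymbol s$, so $\rho\le\|\boldsymbol s\|\le N(\mu)$. Also $\|\Pi_k\boldsymbol s\|\le n\mu$, and so

$$\rho^2=\langle\boldsymbol r,\boldsymbol s\rangle=\langle\Pi_k\boldsymbol r,\Pi_k\boldsymbol s\rangle+\langle\boldsymbol r-\Pi_k\boldsymbol r,\boldsymbol s\rangle\le\rho\, n\mu+\rho N(\mu)\cos\theta.$$

This proves (5). □

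For balanced signals, let $i$ be an unselected index of $\mathcal S$ with the largest $w_i$, and rescale so that $w_i=1$. Then (3) and (4) give, in every noiseless measurement,

$$c_i\ge1-(K-1)\mu,\qquad (1-g\mu)c_k\le n\mu. \tag{7}$$

Indices already selected have score zero. To prove success, it therefore suffices to show that $i$ has a larger total score than each $k\notin\mathcal S$.

Fix $D$ and a score. Let $\tau_q(K)$ be the supremum of those $\tau$ for which $\breve\mu_q<\tau$ guarantees successful recovery of balanced noiseless signals, for all $M,P,L$ and all sensing matrices. For $q\ge p/2$, define

$$B=\max_{0\le\theta\le\pi/2}\cos^p\theta\;h(\sin\theta),\qquad G=\max_{0\le x\le1}x^{\alpha/2}(1-x)^{q-p/2}.$$

**Theorem 1.** *For a score of type $(p,\alpha)$ and fixed $q>p/2$,*

$$\tau_q(K)=(1+o(1))\,(BG)^{-1/q}\,K^{-1-\alpha/(2q)}. \tag{8}$$

*Moreover, $\tau_q(K)=O(K^{-1-\alpha/(2q)})$ for every fixed $q>0$, and this order is exact for $q=p/2$. The upper bounds hold already for identical signals, orthonormal blocks, and matrices of full row rank with $PD/M$ arbitrarily large.*

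*Proof. Lower bound.* Let $q\ge p/2$ and $C=\sup_x h(x)/x^\alpha$. For $0<c\le\rho$,

$$c^\alpha\rho^{p-\alpha}\le\psi(c,\rho)\le Cc^\alpha\rho^{p-\alpha}\le Cc^p .$$

Fix $\delta\in(0,1/2)$ so small that

$$E_\delta=\big[(1-\delta)^\alpha-C(2\delta)^\alpha\big](1+\delta)^{(p-\alpha)/2}$$

is positive. Note that $E_\delta\le1$, and that $E_\delta\to1$ as $\delta\to0$. For one measurement, put $\Delta=\psi(c_i,\rho)-\psi(c_k,\rho)$ and $Z=K^{q+\alpha/2}\mu^q$. We claim that

$$n^{(\alpha-p)/2}\Delta\ge E_\delta-\big[(1+\delta)^p(1-\delta)^{-q}BG+\omega_K\big]Z, \tag{9}$$

where $\omega_K\ge0$ depends only on $K$, $\delta$, $q$ and the score. It tends to zero if $q>p/2$, and it is bounded if $q=p/2$.

If $K\mu\le\delta$, then (5) and (7) give $c_i\ge1-\delta$, $c_k\le2\delta$ and $\rho^2\le n(1+\delta)$. The left side of (9) is then at least $E_\delta$.

Now let $K\mu>\delta$. We use $\Delta\ge-\psi(c_k,\rho)$. If $g\mu\le1-\delta$, then (7) gives

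$$\psi(c_k,\rho)\le C(K\mu/\delta)^p.$$

If $g\mu>1-\delta$, then (5) gives $\psi(c_k,\rho)^{1/p}\le h(1)^{1/p}K\mu+B^{1/p}N(\mu)$, and hence

$$\psi(c_k,\rho)\le(1+\delta)^pBN(\mu)^p+(1+1/\delta)^ph(1)(K\mu)^p.$$

The function $N(\mu)^p/\mu^q$ is non-increasing because $p\le2q$. At the point $(1-\delta)/g$ we have $N^2\le nK/g$. Therefore, when $g\mu>1-\delta$,

$$n^{(\alpha-p)/2}N(\mu)^p\le(1-\delta)^{-q}\,n^{\alpha/2}g^{q-p/2}K^{p/2}\mu^q\le(1-\delta)^{-q}GZ.$$

The remaining terms are absorbed into $\omega_KZ$, since $\delta<K\mu\le K$ implies

$$n^{(\alpha-p)/2}(K\mu)^p\le K^{-p/2}\max\{\delta^{p-q},K^{p-q}\}\,Z,\qquad E_\delta\le\delta^{-q}K^{-\alpha/2}Z.$$

This proves (9).

Averaging (9) over the measurements replaces $\mu^q$ by $\breve\mu_q^{\,q}$. Recovery succeeds whenever the resulting right side is positive. Letting $K\to\infty$ and then $\delta\to0$ gives the lower bound in (8). For $q=p/2$, a fixed $\delta$ gives the stated order.

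*Upper bound.* We first take $D=1$ and $M=P=K+1$. Let $x\in(0,1)$ attain $G$ if $q>p/2$, and let $x=1/2$ otherwise. Let $\theta\in(0,\pi/2)$ attain $B$. Put

$$n=\lfloor xK\rfloor,\qquad g=K-n,\qquad N=\sqrt{n(K-1)/g}.$$

Take mutually orthogonal subspaces of dimensions $g-1$, $n-1$ and $2$. In the first, choose $\boldsymbol\xi_1,\dots,\boldsymbol\xi_g$ with Gram matrix $\boldsymbol I-\frac1g\boldsymbol 1\boldsymbol 1^T$. In the second, choose $\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_n$ with Gram matrix $\boldsymbol I-\frac1n\boldsymbol 1\boldsymbol 1^T$. Each family sums to zero. Let $\boldsymbol e,\boldsymbol e'$ be an orthonormal basis of the third subspace, and put $\boldsymbol f=\sin\theta\,\boldsymbol e+\cos\theta\,\boldsymbol e'$. The *bad matrix* has columns

$$\begin{aligned}
\boldsymbol a_l&=\sqrt{1+1/g}\;\boldsymbol\xi_l+\boldsymbol e/g, && l=1,\dots,g,\\
\boldsymbol a_{g+l}&=\sqrt{1-1/g}\;\boldsymbol\zeta_l+(N/n)\boldsymbol f, && l=1,\dots,n,\\
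\boldsymbol a_{K+1}&=-\cos\theta\,\boldsymbol e+\sin\theta\,\boldsymbol e'.
\end{aligned} \tag{10}$$

Call the first $g$ columns *heavy* and the next $n$ *light*. All columns have unit norm. Distinct heavy columns have inner product $-1/g$, and distinct light columns have inner product $1/g$. A heavy column has inner product of modulus at most $1/g$ with each other column. The last column is orthogonal to the light ones. Hence $\mu=1/g$.

In every measurement, let the signal be $2$ on the heavy indices, $1$ on the light indices, and $0$ on index $K+1$. The bad matrix produces $\boldsymbol y=2\boldsymbol e+N\boldsymbol f$. Use it in some measurements and the identity in the others. Let $\nu$ be the ratio of the number of bad matrices to the number of identities, and put

$$\nu_0=\frac{n^{(p-\alpha)/2}}{BN^p}=\Theta(K^{-\alpha/2}).$$

We show that, for fixed $\eta>0$ and large $K$, recovery fails if $\nu\ge(1+\eta)\nu_0$ and $\nu=o(1)$.

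Suppose that only heavy indices have been selected. For the bad matrix, the residual is orthogonal to every $\boldsymbol\zeta_l$ and has norm at most $N+2$. Each light index thus receives a score of at most

$$(N+2)^p\,h(N/n)=O(K^{(p-\alpha)/2}). \tag{11}$$

For the identity, $n\le\rho^2\le4K$. An unselected heavy index leads each light index there by

$$\psi(2,\rho)-\psi(1,\rho)=(2^\alpha-1+o(1))\rho^{p-\alpha}=\Theta(K^{(p-\alpha)/2}).$$

Since $\nu=o(1)$, no light index is selected while a heavy one remains. So the algorithm either selects $K+1$ and fails, or selects all the heavy indices in its first $g$ iterations.

In the second case, the selected columns of the bad matrix span $\boldsymbol e$ and all the $\boldsymbol\xi_l$. Its residual is then $N\cos\theta\,\boldsymbol e'$, which gives index $K+1$ the score $BN^p$. Divide all total scores by the number of identities. Index $K+1$ receives

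$$\nu BN^p\ge(1+\eta)n^{(p-\alpha)/2}.$$

By (11), each light index receives

$$n^{p/2}h(n^{-1/2})+O(\nu K^{(p-\alpha)/2})=(1+o(1))n^{(p-\alpha)/2}.$$

Hence $K+1$ is selected, and recovery fails.

Now take one bad matrix and $\lfloor1/((1+\eta)\nu_0)\rfloor$ identities. Then

$$\breve\mu_q^{\,q}\le\nu g^{-q}=\frac{1+\eta+o(1)}{B\,x^{\alpha/2}(1-x)^{q-p/2}\,K^{q+\alpha/2}}.$$

Letting $\eta\to0$ proves the upper bounds.

To obtain wide matrices of full row rank, enlarge $M$ and append unit columns spanning the orthogonal complement of the existing columns. Use an orthonormal basis of that complement, together with normalized random sign combinations of this basis. By Hoeffding's inequality and a union bound, for large $M$ these can be chosen to give any prescribed ratio $P/M$ with arbitrarily small inner products. The new columns have score zero, and they change $\breve\mu_q$ arbitrarily little. For $D>1$, take the Kronecker product of each matrix with $\boldsymbol I_D$, and of the signal with a unit vector. This preserves all scores and incoherences. □

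**Corollary 1.** *For balanced noiseless signals, the thresholds are as follows. Explicit constants hold up to a factor $1+o(1)$.*

| Rule | $B$ | Arithmetic mean, $\tau_1(K)$ | Order of $\tau_q(K)$, $q\ge1$ |
|---|---|---|---|
| SMP-GMMV | $1/2$ | $3\sqrt3\,K^{-2}$ | $K^{-1-1/q}$ |
| 1-SOMP | $1/2$ | $4K^{-3/2}$ | $K^{-1-1/(2q)}$ |
| 2-SOMP | $1/4$ | $\Theta(K^{-2})$ | $K^{-1-1/q}$ |

The next theorem replaces (2) for every $K$. By Corollary 1, its leading coefficients of $\breve\mu$ are optimal.

**Theorem 2.** *Let the signals in (1) be balanced. SMP-GMMV succeeds if*

$$\Big(\frac{K^2}{3\sqrt3}+4K^{3/2}+\frac{5K}2\Big)\breve\mu+\frac{4\sqrt K\,\epsilon}{w_{\min}}<1, \tag{12}$$

*and 1-SOMP succeeds if*

$$\Big(\frac{K^{3/2}}4+3K\Big)\breve\mu+\frac{2\epsilon}{w_{\min}}<1. \tag{13}$$

*Proof.* Start with a noiseless measurement, normalized as in (7). For SMP-GMMV, put $\phi_l=\rho-\|\boldsymbol r-\Pi_l\boldsymbol r\|$ and $\chi=1/4$. For 1-SOMP, put $\phi_l=c_l$ and $\chi=1/2$. Each algorithm maximizes $\sum_j\phi_l^{(j)}$.

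In both cases $\phi_k\le c_k$, and (5) gives $\phi_k\le n\mu+\chi N(\mu)$. Put $z=\min\{1,g\mu\}$. Then $(1-z)\phi_k\le n\mu$ by (7). Checking the cases $g\mu\le1$ and $g\mu>1$ shows that $zN(\mu)\le\mu\sqrt{ngK}$. Consequently,

$$\phi_k=(1-z)\phi_k+z\phi_k\le\mu\big(2n+\chi\sqrt{ngK}\big). \tag{14}$$

For 1-SOMP, we combine (7), (14) and $ng\le K^2/4$ to get

$$\phi_i-\phi_k\ge1-\mu\big(3K+K^{3/2}/4\big).$$

For SMP-GMMV, we have $\phi_i\ge c_i^2/(2N(\mu))$, so

$$2\sqrt n\,\phi_i\ge\frac{\max\{0,1-K\mu\}^2}{\sqrt{1+K\mu}}\ge1-\frac52K\mu.$$

Combining this with (14) and $n\sqrt g\le2K^{3/2}/(3\sqrt3)$ gives

$$2\sqrt n\,(\phi_i-\phi_k)\ge1-\mu\Big(\frac{5K}2+4K^{3/2}+\frac{K^2}{3\sqrt3}\Big).$$

After normalization, noise moves the residual by at most $\epsilon/w_{\min}$. For either rule, it changes $\phi_i-\phi_k$ by at most $2\epsilon/w_{\min}$. Averaging over $j$ completes the proof. □

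### 2.3. Remarks on Recovery

The argument in [3] examines the 1-SOMP score rather than the SMP-GMMV score, and it extends the first-iteration estimate to later iterations by repetition. Theorem 1 shows that changing the score alone cannot repair it. In (10), the wrong column is orthogonal to all the remaining correct columns. The least squares step rotates the residual towards it, creating a correlation of order $\sqrt K$ from an incoherence of order $1/K$.

Drawing a fresh matrix for each measurement can even be harmful. Take the construction for SMP-GMMV with $q=1$, where $\nu_0=(\sqrt3+o(1))/K$, and fix a large $K$. Draw the bad matrix with probability $2/K$ and the identity otherwise. If one draw is used for all measurements, the signal of the construction is recovered with probability at least $1-2/K$. If the draws are independent, the law of large numbers shows that recovery fails with probability tending to one as $L\to\infty$.

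## 3. RECOVERY WITH A CLIPPED RULE

### 3.1. Recovery Algorithm

The failure above comes from a few very large scores, which suggests clipping them. The right clipping level is the largest remaining amplitude $w_i$, which is unknown. We therefore let each block determine its own level. Fix $\beta\in(0,1)$ and replace Step 2 by the following.

**Step 2a.** For each block $i$ and $t>0$, define

$$F_i(t)=\frac1L\sum_{j=1}^L\min\{c_i^{(j)}/t,\,1\},\qquad T_i=\sup\{t>0:F_i(t)\ge\beta\},$$

with $T_i=0$ if the set is empty.

**Step 2b.** Add to $\Gamma$ an index maximizing $T_i$.

We call this algorithm *clipped SMP*. The function $F_i$ is continuous, non-increasing and piecewise linear in $1/t$, so $T_i$ can be found by sorting $L$ numbers. The statistic $T_i$ is an M-estimator of scale, as used in robust regression [10]. Robust losses have been applied to joint sparse recovery in [11] to handle heavy-tailed noise. Here the outliers are caused by the matrices.

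### 3.2. Recovery Guarantees

Define the *average local incoherence*

$$\lambda=\max_i\ \max_{\substack{\mathcal U\not\ni i\\ 1\le|\mathcal U|\le K}}\ \frac1L\sum_{j=1}^L\max_{l\in\mathcal U}\mu_{il}^{(j)}.$$

The indices $i$ and $\mathcal U$ are fixed before averaging, so $\lambda\le\breve\mu$. We also allow the amplitudes to vary by a factor $\kappa\ge1$. Balanced signals have $\kappa=1$.

**Theorem 3.** *Suppose that $0<w_i\le\|\boldsymbol u_i^{(j)}\|\le\kappa w_i$ for all $j$ and all $i\in\mathcal S$. Clipped SMP succeeds if*

$$\kappa K\lambda+\frac\epsilon{w_{\min}}<\beta<1-\kappa(K-1)\lambda-\frac\epsilon{w_{\min}}. \tag{15}$$

*Proof.* Suppose that a proper subset $\Gamma$ of $\mathcal S$ has been selected. Let $i\in\mathcal S\setminus\Gamma$ have the largest $w_i$, put $w=w_i$, and let $k\notin\mathcal S$. Apply Lemma 1 to each noiseless measurement divided by $\kappa w$. In the original scale, (4) gives

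$$\min\{c_i/w,1\}\ge1-\kappa\big(\sigma+(n-1)m_i\big). \tag{16}$$

For $\sigma\le1$ and $x\ge0$, we have $\min\{x,1\}\le\sigma+(1-\sigma)x$. Hence (3) gives

$$\min\{c_k/w,1\}\le\kappa\min\{c_k/(\kappa w),1\}\le\kappa(\sigma+nm_k). \tag{17}$$

This also holds trivially for $\sigma>1$.

Both bounds are linear in the quantities $m_l^{(j)}$, and each of these has average at most $\lambda$ over $j$. Noise changes each $c_l^{(j)}$ by at most $\epsilon$. Averaging (16) and (17) and using $g+n=K$, we obtain

$$F_i(w)\ge1-\kappa(K-1)\lambda-\frac\epsilon w>\beta>\kappa K\lambda+\frac\epsilon w\ge F_k(w).$$

Thus $T_i\ge w>T_k$. Indices in $\Gamma$ have $T_l=0$, so a new index of $\mathcal S$ is selected. The theorem follows by induction. □

**Corollary 2.** *For balanced signals, clipped SMP with $\beta=(1+\breve\mu)/2$ succeeds under (2). The same holds with $\lambda$ in place of $\breve\mu$ in both $\beta$ and (2). Without noise, the choice $\beta=K/(2K-1)$ succeeds whenever $\lambda<1/(2K-1)$.*

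### 3.3. Remarks on Recovery

No algorithm can improve the constant $1/(2K-1)$, by the standard simplex example [12]. In every measurement, use $2K$ unit columns with pairwise inner product $-1/(2K-1)$. They sum to zero, so two balanced signals with disjoint supports give the same observations.

Under (2), the least coherent matrix alone would suffice for recovery. The failures in Section 2 are therefore caused by the way the measurements are combined. Theorem 3 also applies when there is no good matrix to choose. For instance, split the polynomial construction of [13] into slices as follows. Let $D=1$, let $L=M$ be prime, and index the columns by the polynomials $f$ of degree at most $d$ modulo $M$, where $1\le d<M$. Let column $f$ of $\boldsymbol A^{(j)}$ be the standard basis vector indexed by $f(j)$.

Every column of every matrix is then repeated, so $\breve\mu=1$. However, two distinct polynomials agree at no more than $d$ points, so $\lambda\le Kd/M$. Clipped SMP thus recovers all balanced noiseless signals once $M>dK(2K-1)$.

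## 4. NUMERICAL RESULTS

The following noiseless examples are direct calculations, not simulations. They show that (2) fails at finite sizes.

- **SMP-GMMV with $K=2$ and $L=3$.** Use $\boldsymbol I_3$ twice. For the third matrix, replace the last column of $\boldsymbol I_3$ by $(12,12,1)^T/17$. Let every signal be $(1,1,0)^T$. Then $\breve\mu=4/17<1/3$, so (2) holds. Either correct index leaves residual norms summing to $3$. The wrong index leaves $2\sqrt2+\sqrt2/17<2.92$ and is selected.

- **1-SOMP with $K=100$ and $L=4$.** Use three identities and the matrix (10) with $g=n=50$ and $\theta=\pi/4$, with the signal from that construction. Then $\breve\mu=1/200<1/199$, so (2) holds. While a heavy index remains, it scores at least $6$, and each light index scores at most $3+(N+2)N/n<5.4$. Unless the algorithm has already failed, it selects the 50 heavy indices first. The wrong index then scores $\sqrt{99}/2>4.97$, while each light index scores $3.99$.

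- **Clipped SMP.** By Corollary 2, it recovers the support in both examples.

## 5. CONCLUSIONS

We determined how much sparsity the average incoherence can guarantee for balanced signals. In the noiseless worst case, the answer is of order $\breve\mu^{-1/2}$ for SMP-GMMV and 2-SOMP, and of order $\breve\mu^{-2/3}$ for 1-SOMP. Clipping the scores restores the optimal condition $K<\frac12(1+1/\breve\mu)$, and its guarantee also covers some collections in which every matrix is fully coherent.
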